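\documentclass[twoside,12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.6em}{0.6em}\medskip}

\newcommand{\ts}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rk}{{\rm rank}_t}
\newcommand{\clip}{{\rm clip}}

\title{\bf Optimal Recovery Errors for Missing Internet Traffic Tensor Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Internet traffic tensors are often completed under two assumptions: low tubal rank, and slow variation over time slots and days. We determine the mean absolute error that these assumptions allow, with no incoherence condition and at sampling rates far below the degrees of freedom. Consider $n\times n\times m$ tensors of tubal rank $r$ and quadratic roughness $R$, let a fraction $p$ of the entries be measured, and suppose that $\theta=r/(n\sqrt p)\le1$. The minimax error has order $Rp^{-1/2}\theta^{\gamma}$, where $\gamma$ depends on how the measurements are scheduled. If all origin-destination pairs are polled at the same moments and $m\ge4/\theta$, then $\gamma=0$, so low tubal rank is useless. For the best schedule fixed in advance, $\gamma=1/2$, and independent random sampling attains it. With feedback and $p\le r/(2n)$, $\gamma=1$, and two rounds suffice. The first two rates are exact up to absolute constants, and the third up to a factor $(n\sqrt p)^{\varepsilon}$. All three are attained in polynomial time. We also show that the global minimizers of the regularized t-product model of Ling, Yu, Qi and Xu attain the second rate when suitably tuned and $n\sqrt p\ge\log^6(2n)$.
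\end{abstract}

\section{Introduction}\label{Introd}
A network operator can usually measure only a small part of the traffic between its origin-destination (OD) pairs, and has to infer the rest. Successful inference methods combine a low-rank model with the fact that traffic changes slowly in time \cite{RZWQ12}. Ling, Yu, Qi and Xu \cite{LYQX20} arranged the data as a tensor $\ts G$ indexed by time slot, day and OD pair. Building on the t-product \cite{KM11} and on tensor factorization \cite{ZLLZ18}, they proposed the model
\begin{equation}\label{LYQX}
\begin{array}{rl}
\displaystyle\min_{\ts X,\ts Y,\ts W}&\displaystyle\frac12\|\ts X*\ts Y-\ts W\|_F^2+\frac\mu2\|\ts W\|_F^2+\frac{\rho_1}2\|D_1(\ts X*\ts Y)\|_F^2+\frac{\rho_2}2\|D_2\ts W\|_F^2\\[2mm]
\text{s.t.}&P_\Omega(\ts W)=P_\Omega(\ts G).
\end{array}
\end{equation}
Here $\Omega$ is the observed set, the factors have inner dimension $r$, and $D_1,D_2$ take differences between adjacent time slots and adjacent days. They studied convergence to stationary points, and reported the normalized mean absolute error (NMAE) under random losses of up to $95\%$. Their work raises three questions. How small can this error be made under the two assumptions built into (\ref{LYQX})? Does the model reach that limit? Could the operator do better by scheduling the measurements differently?

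Existing recovery theory does not answer these questions. Exact completion theorems for low tubal rank \cite{LFLY18,ZA17}, including the theorem of Wang et al.\ \cite{WPQWM23} that also uses smoothness, assume incoherence. They also need a sampling rate above $r/n$, the order of the degrees of freedom. The same is true of the recent optimal bounds for matrices \cite{Ha26,Yan26}. Bounds that assume only bounded entries \cite{FS11,NW12} give no information below that rate. Sampling of smooth rank-one functions in the uniform norm was studied in \cite{BDDG14,KRu19}, and noisy tensor completion with total variation penalties in \cite{Cao26}.

The closest earlier work is that of Koltchinskii and Rangel \cite{KR13}. They found, up to logarithms, the minimax squared error for smooth low-rank kernels observed with noise. Their rates are governed by the noise, and their convex estimator needs a coherence condition. In the setting of (\ref{LYQX}) the observed values are exact and the error comes from the unseen entries. This leads to different rates.

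In this paper, we answer the three questions. For orientation, fix the rank, scale the roughness to $1/n$, and let $N$ be the number of measurements per OD pair. In the ranges given in Theorem \ref{Main}, the optimal mean absolute error is
\begin{center}
\begin{tabular}{ll}
$N^{-1/2}$&if many OD pairs are all polled at the same moments,\\
$N^{-3/4}$&if the schedule may be arbitrary but is fixed in advance,\\
$N^{-1+o(1)}$&if the schedule may depend on earlier readings.
\end{tabular}
\end{center}
The first rate is that of plain interpolation. The second is attained by a convex program with one tensor nuclear norm at each time scale. Its error bound has no logarithmic factor, does not depend on the number of OD pairs, and extends to traffic that fits the model only approximately. The global minimizers of (\ref{LYQX}) attain the same rate. The third rate is attained with two rounds of measurement.

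Several tools come from earlier work. Section \ref{Passive} uses symmetrization and contraction \cite{LT91}, as applied to nuclear norms in \cite{FS11,NW12}, and the splitting of the nuclear norm in \cite{RFP10}. Section \ref{Active} adapts to the t-product the partial completion idea of Kelner, Li, Liu, Sidford and Tian \cite{KLLST23}, who discard a few rows and columns instead of assuming incoherence. Adaptive sampling for completion was considered in \cite{KS13,X15}. The principle that hidden heavy rows separate adaptive from nonadaptive methods appears, for other problems, in \cite{He24}.

Section \ref{Prelim} fixes the notation and collects standard facts. Section \ref{Model} defines the three kinds of measurement, states the main theorem and proves its lower bounds. Sections \ref{Passive} and \ref{Active} describe and analyze the two algorithms. Section \ref{Conclusion} lists what remains open.

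\section{Notation and preliminaries}\label{Prelim}
\subsection{Notations}
Unless stated otherwise, tensors lie in $\mathbb R^{n\times n\times m}$, where $n$ is a power of two and $m\ge1$ is arbitrary. The entry $a_{ijt}$ of $\ts A$ refers to time slot $i$, day $j$ and OD pair $t$. Horizontal and lateral slices are called \emph{rows} and \emph{columns}, and $\ts A(i,j,:)$ is a \emph{tube}. Besides the usual Frobenius norm, we use the normalized quantities
$$
\|\ts A\|_s=\Big(\frac1{n^2m}\sum_{i,j,t}|a_{ijt}|^s\Big)^{1/s},\qquad
\langle\ts A,\ts B\rangle=\frac1{n^2m}\sum_{i,j,t}a_{ijt}b_{ijt}.
$$
For a matrix, $\|\cdot\|$ and $\|\cdot\|_*$ are the spectral and nuclear norms. For a random variable, $\|\xi\|_{L_q}=(\E|\xi|^q)^{1/q}$. The map $\clip_b(x)=\max\{-b,\min\{x,b\}\}$ acts entrywise, and $P_\Omega$ sets the entries outside $\Omega$ to zero. The letters $c,C$ denote positive absolute constants that may change from line to line.

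Let $(D_1\ts A)_{ijt}=a_{i+1,j,t}-a_{ijt}$ for $i<n$ and $(D_1\ts A)_{njt}=0$, and define $D_2$ likewise in the second index. The \emph{roughness} of $\ts A$ is
$$
|\ts A|_s=\|D_1\ts A\|_s+\|D_2\ts A\|_s+n^{-1}\|\ts A\|_s .
$$
It is nondecreasing in $s$. For $s=2$ its three terms correspond to the three penalties in (\ref{LYQX}).

\subsection{Tubal rank and the tensor nuclear norm}
Let $A_1,\ldots,A_m$ be the frontal slices of $\ts A$, and let $\omega=e^{2\pi{\bf i}/m}$. The Fourier slices are $\tilde A_f=\sum_t\omega^{f(t-1)}A_t$ for $0\le f<m$, and $\|\ts A\|_F^2=m^{-1}\sum_f\|\tilde A_f\|_F^2$. The t-product multiplies corresponding Fourier slices. The tubal rank is $\rk(\ts A)=\max_f{\rm rank}(\tilde A_f)$, and it is at most $r$ exactly when $\ts A=\ts X*\ts Y$ with inner dimension $r$. Deleting, zeroing or averaging rows and columns does not increase it. A best Frobenius approximation of given tubal rank is obtained by truncating the SVD of each Fourier slice \cite{KM11}. We normalize the tensor nuclear norm as
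$$
\|\ts A\|_\circledast=\frac1{nm^{3/2}}\sum_f\|\tilde A_f\|_* .
$$

\begin{lemma}\label{Facts}
Let $\rk(\ts B)\le\rho$. In (2) and (3) the first two dimensions are arbitrary.

(1) $\|\ts B\|_\circledast\le\sqrt\rho\,\|\ts B\|_2$, and every $\ts A$ satisfies
$$\|\ts A\|_\circledast\le\|\ts B+\ts A\|_\circledast-\|\ts B\|_\circledast+2\sqrt{2\rho}\,\|\ts A\|_2 .$$

(2) If $\ts U$ is a best approximation of tubal rank at most $\rho$ to $\ts B+\ts E+\ts X$, then
$$\|\ts U-\ts B\|_F\le2\|\ts E\|_F+2\Big(\frac{2\rho}m\sum_f\|\tilde X_f\|^2\Big)^{1/2}.$$

(3) There are $\alpha_i,\alpha'_j\ge0$ with $\sum_i\alpha_i=\sum_j\alpha'_j\le\sqrt\rho\,\|\ts B\|_F$ and $|b_{ijt}|\le(\alpha_i\alpha'_j)^{1/2}$.
\end{lemma}
\begin{proof}
(1) The first bound is the Cauchy--Schwarz inequality. For the second, write $\tilde A_f=A'+A''$, where $A''$ is obtained by projecting on both sides away from the singular spaces of $\tilde B_f$. Then $\|\tilde B_f+A''\|_*=\|\tilde B_f\|_*+\|A''\|_*$, so
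$$\|\tilde B_f+\tilde A_f\|_*\ge\|\tilde B_f\|_*+\|\tilde A_f\|_*-2\|A'\|_* .$$
Also $\|A'\|_*\le\sqrt{2\rho}\,\|\tilde A_f\|_F$. Sum over $f$ and apply Cauchy--Schwarz.

(2) Since $\ts U$ approximates at least as well as $\ts B$, the number $\|\ts U-\ts B\|_F^2$ is at most twice the Frobenius inner product of $\ts E+\ts X$ with $\ts U-\ts B$. Bound the part involving $\ts X$ in each Fourier slice, using $\rk(\ts U-\ts B)\le2\rho$.

(3) Let $\alpha_i$ and $\alpha_j'$ be the averages over $f$ of the diagonal entries of $(\tilde B_f\tilde B_f^*)^{1/2}$ and $(\tilde B_f^*\tilde B_f)^{1/2}$. Both sums equal $m^{-1}\sum_f\|\tilde B_f\|_*\le\sqrt\rho\,\|\ts B\|_F$. Finally $|b_{ijt}|\le m^{-1}\sum_f|(\tilde B_f)_{ij}|$, and the SVD and Cauchy--Schwarz give the claim.
\end{proof}

\subsection{Dyadic averages}
The letter $h$ always denotes a \emph{scale}, that is, one of $1,2,4,\ldots,n$. Divide every frontal slice into $h\times h$ squares, called \emph{$h$-cells}. Let $P_h$ replace each entry by the mean over its $h$-cell. Put $P_{2n}=0$ and $Q_h=P_h-P_{2h}$. Clearly
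\begin{equation}\label{Qh}
\|Q_h\ts A\|_1\le2\|\ts A\|_1,\qquad\rk(Q_h\ts A)\le2\,\rk(\ts A).
\end{equation}
Choose one of the $h^2$ positions in a cell uniformly at random, the same position for all cells. Let $\ts A^{(h)}$ be constant on each $h$-cell and equal there to the entry of $\ts A$ at that position. It is determined by $(n/h)^2$ tubes of $\ts A$.

\begin{lemma}\label{Poinc}
For $1\le s\le\infty$, we have $\|\ts A-P_h\ts A\|_s\le h|\ts A|_s$ and $\|Q_h\ts A\|_s\le2h|\ts A|_s$. Moreover, $\E\|\ts A^{(h)}\|_2^2=\|\ts A\|_2^2$ and $\E\|\ts A^{(h)}-\ts A\|_2^2\le2h^2|\ts A|_2^2$.
\end{lemma}
\begin{proof}
On an interval of length $h$, an entry differs from the mean by at most the sum of the absolute increments in that interval. Hence averaging along mode $i$ changes $\ts A$ by at most $h\|D_i\ts A\|_s$. Averaging is a contraction, so the first bound follows. The second follows from $Q_h=P_h(I-P_{2h})$ if $h<n$, and from $\|\ts A\|_s\le n|\ts A|_s$ if $h=n$. The identity for $\E\|\ts A^{(h)}\|_2^2$ is immediate, and $\E\|\ts A^{(h)}-\ts A\|_2^2=2\|\ts A-P_h\ts A\|_2^2$.
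\end{proof}

\subsection{Norms of random matrices}
The first lemma is \cite[Corollary 3.12]{BH16} applied to the symmetric dilation. The second is the matrix Bernstein inequality \cite[Theorem 1.6]{T12}.

\begin{lemma}\label{BvH}
Let $X$ be a real $\kappa\times\kappa$ matrix with independent, symmetrically distributed entries satisfying $|X_{ij}|\le b$ and $\E X_{ij}^2\le\sigma^2$. Then $\mathbb P(\|X\|\ge C\sigma\sqrt\kappa+u)\le2\kappa e^{-cu^2/b^2}$ for $u\ge0$.
\end{lemma}

\begin{lemma}\label{Bern}
Let $X$ be a sum of independent centered complex $\kappa_1\times\kappa_2$ matrices, each of norm at most $b$. If $\|\E XX^*\|$ and $\|\E X^*X\|$ are at most $\sigma^2$, then for $u\ge0$,
$$\mathbb P(\|X\|\ge u)\le(\kappa_1+\kappa_2)\exp\Big(-\frac{u^2}{2\sigma^2+2bu/3}\Big).$$
\end{lemma}

\section{Tensor model of traffic measurement and its optimal errors}\label{Model}
\subsection{Model}
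The sampling rate is $p=w^{-2}$, where $w$ is a scale with $2\le w\le n$. Thus $w$ is the typical distance between samples. We put
$$
k=\frac nw=n\sqrt p,\qquad \ell=2+\log k,\qquad\theta=\frac rk,
$$
and assume $1\le r\le k$ and $2\le s\le\infty$. The traffic class is
$$
\mathbb S(r,s,R)=\{\ts G:\ \rk(\ts G)\le r,\ |\ts G|_s\le R\}.
$$
No condition is placed on singular vectors or singular values. The individual frontal slices may have full rank.

\begin{definition}
A \emph{method} reads entries of $\ts G$, possibly at random, and returns a tensor $\ts Z$. For every $\ts G$ in the class, it reads at most $pn^2m=k^2m$ entries in expectation. An \emph{active} method may choose each entry using the values read so far. A method is \emph{passive} if the set it reads is drawn without reference to $\ts G$. It is \emph{synchronous} if it reads only complete tubes, adaptively or not. Let $e_{\rm act}$, $e_{\rm pas}$ and $e_{\rm syn}$ be the infimum of
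$$\sup_{\ts G\in\mathbb S(r,s,R)}\E\|\ts Z-\ts G\|_1$$
over the methods of each kind.
\end{definition}

Copying the observed values into $\ts Z$ can only reduce the error. After this is done, $n^2m\|\ts Z-\ts G\|_1$ is the numerator of the NMAE used in \cite{LYQX20}.

\begin{theorem}\label{Main}
The following statements hold.

(1) $e_{\rm syn}\le\sqrt2Rw$. If $m\ge4/\theta$, then $e_{\rm syn}\ge cRw$.

(2) $cRw\theta^{1-1/s}\le e_{\rm pas}\le C\min\{s,\ell\}^4Rw\theta^{1-1/s}$.

(3) For each $\varepsilon\in(0,1]$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that $e_{\rm act}\le C_\varepsilon k^\varepsilon Rw\theta$. If $p\le r/(2n)$, then $e_{\rm act}\ge cRw\theta$.
\end{theorem}

For $s=2$, which is the case of (\ref{LYQX}), the three rates are
$$
\frac R{\sqrt p},\qquad\frac{R\sqrt r}{\sqrt n\,p^{3/4}},\qquad\frac{Rr}{np}.
$$
The upper bound in (1) is attained by $\ts Z=\ts G^{(w)}$, by Lemma \ref{Poinc}. The other upper bounds are Theorems \ref{PasThm} and \ref{ActThm}. We prove the lower bounds first.

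\subsection{Lower bounds}
Let $\varphi(i)=\min\{i,h+1-i\}$ for $1\le i\le h$. The \emph{bump} of an $h$-cell has values $\varphi(i)\varphi(j)/h$ in the local coordinates of that cell and vanishes elsewhere. Since $\sum_i\varphi(i)\ge h^2/4$, its mean over the cell is at least $h/16$.

\begin{lemma}\label{Signs}
Select a fraction $\vartheta$ of the $h$-cells and divide them into $M$ groups of equal size. Let $\ts T_j$ be a linear combination of the bumps in group $j$, with coefficients in $[-1,1]$ whose absolute values have mean at least $1/2$. For $\epsilon\in\{-1,1\}^M$, put
$$\ts G_\epsilon=\frac R{9\vartheta^{1/s}}\sum_j\epsilon_j\ts T_j .$$
Then $|\ts G_\epsilon|_s\le R$. Suppose that, for uniformly random $\epsilon$, a method reads from at most $M/2$ groups in expectation. Then $\E\|\ts Z-\ts G_\epsilon\|_1\ge cRh\vartheta^{1-1/s}$, even if the error is counted only on the selected cells.
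\end{lemma}
\begin{proof}
The tensor $\sum_j\epsilon_j\ts T_j$ has entries at most $h\le n$ in absolute value. In each direction its increments are at most $2$, and they vanish outside a fraction $2\vartheta$ of the positions. So its roughness is at most $9\vartheta^{1/s}$.

Fix the internal randomness of the method. If group $j$ is not read, changing the sign $\epsilon_j$ changes neither the readings nor the output. Since $|z-a|+|z+a|\ge2|a|$, the error on this group, averaged over the two signs, is at least
$$\frac R{9\vartheta^{1/s}}\|\ts T_j\|_1\ge\frac R{9\vartheta^{1/s}}\cdot\frac{\vartheta h}{32M}.$$
At least $M/2$ groups are unread in expectation.
\end{proof}

\begin{proposition}
The three lower bounds in Theorem \ref{Main} hold.
\end{proposition}
\begin{proof}
A \emph{strip} is the union of the $h$-cells that share an interval of time slots. There are $n/h$ strips, each with $mn/h$ cells. All bumps in a strip have the same profile in the first index.

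(1) Take $h=w/2$ and select all cells. A group consists of the $m$ cells with the same time slots and days, so $M=4k^2$. Since $rm/2\ge2k$, we can give each of the $2k$ strips a frequency $f\in\{0,\ldots,\lfloor m/2\rfloor\}$ so that no frequency is used more than $r$ times. A cell in this strip and in frontal slice $t$ receives the coefficient $\cos(2\pi f(t-1)/m)$. The mean square of these coefficients is at least $1/2$, hence so is their mean absolute value. Each Fourier slice of $\ts G_\epsilon$ involves at most $r$ strips, so $\rk(\ts G_\epsilon)\le r$. A synchronous method reads at most $k^2$ tubes in expectation, and each tube meets one group. Lemma \ref{Signs} applies with $\vartheta=1$.

(2) Take $h=w/2$. Given a passive method, select the $r$ strips in which it has the fewest expected readings. Let every cell be a group, with coefficient $1$. Then $\rk(\ts G_\epsilon)\le r$, $M=2krm$ and $\vartheta=\theta/2$. The expected number of readings in these strips is at most $(r/2k)k^2m=M/4$. Lemma \ref{Signs} applies.

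(3) Here $w\theta\ge2$. Let $h$ be the largest scale not exceeding $w\theta/2$, so that $h>w\theta/4$ and $n/h\ge r$. Form $r$ disjoint families of $\lfloor n/(hr)\rfloor$ strips each, and select their cells. Then $\vartheta\ge1/2$. A group consists of the cells of one family that share an interval of days and an OD pair, with all coefficients $1$. The column spaces of all frontal slices lie in one space of dimension $r$, so $\rk(\ts G_\epsilon)\le r$. Since $M=rmn/h\ge2k^2m$, Lemma \ref{Signs} applies to every method.
\end{proof}

\begin{remark}
The choice of the mean absolute error matters. For $s=2$, the error in part (2) of the proof lies on a fraction $\theta/2$ of the entries. By Cauchy--Schwarz, every passive method therefore has worst-case root mean square error at least $cRw$, even for $r=1$. In that metric, passive methods gain nothing from the rank.
\end{remark}

\section{An algorithm for passive measurement}\label{Passive}
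\subsection{Algorithmic description}
Let $\Omega$ contain each position independently with probability $p$, and put $\|\ts A\|_\Omega=p^{-1}\|P_\Omega\ts A\|_1$. Thus $\E\|\ts A\|_\Omega=\|\ts A\|_1$. With a sufficiently large absolute constant $C_0$, define
$$
\lambda_h=\left\{
\begin{array}{ll}
\displaystyle C_0\Big(\sqrt{\frac w{hk}}+\frac{w}{hk}\big(2+\log\frac nh\big)^2\Big),&h\le w,\\[4mm]
\displaystyle C_0k^{-1/2}(w/h)^2,&h>w,
\end{array}\right.
\qquad\Lambda(\ts Z)=\sum_h\lambda_h\|Q_h\ts Z\|_\circledast .
$$
Let $h_0$ be the smallest scale that is at least $w\min\{1,\ell^4/k\}$. Then
\begin{equation}\label{lam}
\lambda_h\le C\sqrt{w/(hk)}\qquad\text{for }h_0\le h\le w .
\end{equation}
Indeed, if $k\ge\ell^4$, these scales satisfy $hk/w\ge\ell^4$ and $n/h\le k^2$. If $k<\ell^4$, then $k$ is bounded and $h=w$.

\medskip
\noindent\rule{\textwidth}{1pt}
\textbf{Algorithm 1} (Multiscale nuclear norm completion)\\
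\noindent\rule{\textwidth}{0.5pt}
\textbf{Input:} $\Omega$, $P_\Omega\ts G$, and the parameters $p$, $s$, $R$.\\
\textbf{Output:} A solution $\ts Z$ of the convex program
$$
\begin{array}{rl}
\min&\|\ts Z-\ts G\|_\Omega+\Lambda(\ts Z)\\
\text{s.t.}&\ts Z=P_{h_0}\ts Z,\quad\|Q_h\ts Z\|_s\le2hR\ \text{ for all }h.
\end{array}
$$
\noindent\rule{\textwidth}{1pt}

\medskip
The rank is not an input. The loss separates over OD pairs, and the penalty is a sum over frequencies and scales. The program can be solved to any accuracy in polynomial time. In the proof below, an objective gap $\delta$ adds at most $4\delta$ to the error.

\subsection{Error of the algorithm}
We first bound the correlation of a random tensor with an arbitrary one. The Fourier slices with unusually large norm are put into a remainder. This is why no factor $\log m$ appears.

\begin{lemma}\label{Noise}
Let $\ts N$ be constant on $h$-cells, with values that are independent copies of a symmetric random variable $\xi$. Let $\kappa=n/h$ and $q\ge\max\{2,\log(4\kappa)\}$. There is a random variable $Y\ge0$ with $\E Y\le C\sqrt q\,e^{-q/2}\|\xi\|_{L_q}$ such that, for all $\ts B$ with $\ts B=P_h\ts B$,
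$$
\langle\ts N,\ts B\rangle\le C\Big(\frac{\|\xi\|_{L_2}}{\sqrt\kappa}+\frac{q\|\xi\|_{L_q}}\kappa\Big)\|\ts B\|_\circledast+Y\|\ts B\|_2 .
$$
\end{lemma}
\begin{proof}
Collapse each cell to one entry. With $n$ replaced by $\kappa$, all normalized quantities are unchanged. The $\kappa\times\kappa$ matrix $X_f=m^{-1/2}\tilde N_f$ has independent symmetric entries $\zeta$ with $\E|\zeta|^2=\E\xi^2$. By the Khintchine and Minkowski inequalities, we can choose $b=C\sqrt q\,\|\xi\|_{L_q}$ so that $\|\zeta\|_{L_q}\le b/e$. Then $\E|\zeta|^2{\bf 1}_{|\zeta|>b}\le b^2e^{-q}$.

Let $X_f'$ keep only the entries of modulus at most $b$. By Lemma \ref{BvH}, applied to its real and imaginary parts,
$$\|X_f'\|\le C(\sqrt\kappa\,\|\xi\|_{L_2}+b\sqrt q)$$
with probability at least $1-e^{-q}$. Set $X_f''=X_f'$ on this event and $X_f''=0$ otherwise. Then $\E\|X_f-X''_f\|_F^2\le2\kappa^2b^2e^{-q}$. Put $Y^2=(\kappa^2m)^{-1}\sum_f\|X_f-X_f''\|_F^2$, so that $\E Y^2\le2b^2e^{-q}$. Parseval's identity gives
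$$\langle\ts N,\ts B\rangle\le\kappa^{-1}\max_f\|X_f''\|\,\|\ts B\|_\circledast+Y\|\ts B\|_2,$$
which proves the lemma.
\end{proof}

The next proposition is the main estimate of this section. Random sampling leaves holes wider than $w$, and a union bound over them would cost a logarithm. We avoid this by thresholding the sampling noise again at each coarser scale.

\begin{proposition}\label{Sampling}
Let $\Gamma_R$ be the supremum of $\frac12\|\Delta\|_1-\|\Delta\|_\Omega-\Lambda(\Delta)$ over all tensors $\Delta$ with $\|Q_h\Delta\|_2\le4hR$ for every $h$. Then $\Gamma_R\ge0$ and $\E\Gamma_R\le CRw/k$.
\end{proposition}
\begin{proof}
Taking $\Delta=0$ shows that $\Gamma_R\ge0$.

\emph{Step 1: symmetrization.} Put $g(\Delta)=\frac12\|\Delta\|_1+\Lambda(\Delta)$. Let $\Xi$ vanish outside $\Omega$ and have independent, equally likely values $\pm2/p$ on $\Omega$. Write $\|\Delta\|_1=\E\|\Delta\|_{\Omega'}$ for an independent copy $\Omega'$, insert random signs, and split $g$ equally between the two samples. This gives the first inequality in
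\begin{equation}\label{sym}
\E\Gamma_R\le\E\sup_\Delta\{\langle\Xi,|\Delta|\rangle-g(\Delta)\}\le\E\sup_\Delta\{\langle\Xi,\Delta\rangle-g(\Delta)\}.
\end{equation}
For the second, remove the absolute values one entry at a time. For any real functions $a,\psi$ and a random sign $\epsilon$,
\begin{align*}
2\,\E\sup_\Delta\{\epsilon|a(\Delta)|+\psi(\Delta)\}&\le\sup_{\Delta,\Delta'}\{|a(\Delta)-a(\Delta')|+\psi(\Delta)+\psi(\Delta')\}\\
&=2\,\E\sup_\Delta\{\epsilon a(\Delta)+\psi(\Delta)\}.
\end{align*}

\emph{Step 2: splitting the noise.} For $h\le w$ let $\ts N_h=P_h\Xi$. For $h>w$ let
$$\ts N_h=P_h\ts N_{h/2}-\clip_{b_h}(P_h\ts N_{h/2}),\qquad b_h=\tfrac18\sqrt{w/h}.$$
Since $\ts N_h=P_h\ts N_h$, we have $\langle\ts N_h,\Delta\rangle=\langle\ts N_h,Q_h\Delta\rangle+\langle P_{2h}\ts N_h,\Delta\rangle$. Start from $\ts N_1=\Xi$ and iterate. As $\sum_{h>w}b_h\le1/2$, we obtain
\begin{equation}\label{split}
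\langle\Xi,\Delta\rangle\le\tfrac12\|\Delta\|_1+\sum_h\langle\ts N_h,Q_h\Delta\rangle .
\end{equation}

\emph{Step 3: moments.} The cell values of $\ts N_h$ are independent copies of a symmetric variable $\xi_h$. A cell value of $P_h\Xi$ is $a_h=2(w/h)^2S_h$, where
$$\E\cosh(uS_h)=(1+p(\cosh u-1))^{h^2}\le e^{u^2h^2/w^2}\qquad(|u|\le1).$$
For $h\le w$, taking $u=1$ gives
\begin{equation}\label{fine}
\|\xi_h\|_{L_2}=2w/h,\qquad\|\xi_h\|_{L_q}\le Cq(w/h)^2 .
\end{equation}
For $h>w$, let $y_h$ be a cell value of $P_h\ts N_{h/2}$. It is the mean of four independent copies of $\xi_{h/2}$, and $|\xi_h|\le|y_h|$. By symmetry and independence, induction on $h$ gives
$$\E\cosh(u\xi_h)\le\E\cosh(uy_h)\le\E\cosh(ua_h)\qquad\text{for all }u.$$
At $u=h/(2w)$ the right side is at most $e$. Hence $\|y_h\|_{L_q}\le Cqw/h$. Since $|\xi_h|\le|y_h|^5/b_h^4$,
\begin{equation}\label{coarse}
\|\xi_h\|_{L_q}\le Cq^5(w/h)^3\qquad(h>w,\ q\ge2).
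\end{equation}

\emph{Step 4: summation.} Apply Lemma \ref{Noise} to $\ts N_h$, with $\kappa=kw/h$ and $q=10(2+\log\max\{\kappa,k\})$. By (\ref{fine}), (\ref{coarse}) and $\ell^6\le C\sqrt k$, the coefficient of the nuclear norm is at most $\lambda_h$ once $C_0$ is large enough. The remainders satisfy
$$
h\,\E Y_h\le Ch(h/w)^2k^{-4}\quad(h\le w),\qquad h\,\E Y_h\le Cw(w/h)^2k^{-4}\quad(h>w).
$$
Now (\ref{sym}) and (\ref{split}) give $\E\Gamma_R\le4R\sum_hh\,\E Y_h\le CRw/k$.
\end{proof}

\begin{theorem}\label{PasThm}
Let $\ts G$ be an arbitrary tensor, and let $\ts Z$ be the output of Algorithm 1. For every $r\le k$ and every $\ts L\in\mathbb S(r,s,R)$,
$$
\E\|\ts Z-\ts G\|_1\le9\|\ts G-\ts L\|_1+C\min\{s,\ell\}^4Rw\theta^{1-1/s}.
$$
\end{theorem}
\begin{proof}
Write $\nu=\min\{s,\ell\}$ and $\ts L_0=P_{h_0}\ts L$. By Lemma \ref{Poinc}, $\ts L_0$ is feasible. Either $h_0=1$ and $\ts L_0=\ts L$, or $h_0\le2w\ell^4/k$. Since $\ell\le C\nu k^{1/(4s)}$ and $\theta\ge1/k$,
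\begin{equation}\label{bias}
\|\ts L-\ts L_0\|_1\le2Rw\ell^4/k\le C\nu^4Rw\theta^{1-1/s}.
\end{equation}

Put $\Delta=\ts Z-\ts L_0$, $x=\|\Delta\|_1$ and $u=\|\ts G-\ts L_0\|_\Omega$. Optimality gives $\|\ts Z-\ts G\|_\Omega+\Lambda(\ts Z)\le u+\Lambda(\ts L_0)$. Apply Lemma \ref{Facts}(1) to $\ts B=Q_h\ts L_0$, whose tubal rank is at most $2r$. We get
\begin{equation}\label{cone}
\|\Delta\|_\Omega+\Lambda(\Delta)\le2u+4\sqrt r\sum_{h\ge h_0}\lambda_h\|Q_h\Delta\|_2 .
\end{equation}
Let $a=(s-2)/(2s-2)$, with $a=1/2$ if $s=\infty$. Then $1/2=a+(1-a)/s$. By H\"older's inequality, (\ref{Qh}) and feasibility,
$$\|Q_h\Delta\|_2\le(2x)^a(4hR)^{1-a}.$$
There are at most $C\ell$ scales between $h_0$ and $w$, and $1/2-a=1/(2s-2)$. Therefore (\ref{lam}) gives
$$
\sum_{h\ge h_0}\lambda_hh^{1-a}\le\frac{Cw^{1-a}}{\sqrt k}\Big(1+\sum_{h_0\le h\le w}(h/w)^{1/2-a}\Big)\le\frac{C\nu w^{1-a}}{\sqrt k}.
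$$
The tensor $\Delta$ is admissible in Proposition \ref{Sampling}, because $\|\cdot\|_2\le\|\cdot\|_s$. With (\ref{cone}), this yields
$$
x/2\le\Gamma_R+2u+C\nu\sqrt\theta\,x^a(Rw)^{1-a}.
$$
Either $\Gamma_R+2u$ or the last term is at least $x/4$. Since $1/(1-a)=2(1-1/s)\le2$,
$$x\le4\Gamma_R+8u+C\nu^2Rw\theta^{1-1/s}.$$
Finally, $\|\ts Z-\ts G\|_1\le x+\|\ts G-\ts L_0\|_1$ and $\E u=\|\ts G-\ts L_0\|_1$. Proposition \ref{Sampling} and (\ref{bias}) complete the proof.
\end{proof}

Taking $\ts L=\ts G$ proves the upper bound in Theorem \ref{Main}(2). In general, bursts and other departures from the model cost only a constant times their mean absolute size. Proposition \ref{Sampling} also applies to the nonconvex model.

\begin{theorem}\label{ModelThm}
Let $\ts G\in\mathbb S(r,2,R)$. In (\ref{LYQX}), take $\rho_1=\rho_2=\rho\in(0,\theta]$ and $\mu=\rho/n^2$. Let $(\ts X,\ts Y,\ts W)$ be a global minimizer, or any feasible point whose objective is at most the value at $\ts X*\ts Y=\ts W=\ts G$. Then
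$$
\E\|\ts W-\ts G\|_1\le CRw\sqrt\theta\,\Big(1+\frac{\log^3(2n)}{\sqrt k}\Big).
$$
In particular, if $k\ge\log^6(2n)$, the model is optimal among passive methods up to an absolute constant.
\end{theorem}
\begin{proof}
Put $\ts Z=\ts X*\ts Y$. The objective at the truth is at most $\frac12n^2m\rho R^2$. Hence $\|\ts Z-\ts W\|_2\le\sqrt\rho R$, and each of $\|D_1\ts Z\|_2$, $\|D_2\ts W\|_2$ and $\|\ts W\|_2/n$ is at most $R$. It follows that $\Delta=\ts Z-\ts G$ has $|\Delta|_2\le7R$ and $\rk(\Delta)\le2r$. Thus $\|Q_h\Delta\|_2\le14hR$, and Lemma \ref{Facts}(1) gives
$$
\Lambda(\Delta)\le C\sqrt rR\sum_hh\lambda_h\le C\sqrt rRw\big(k^{-1/2}+k^{-1}\log^3(2n)\big).
$$
On $\Omega$ we have $\Delta=\ts Z-\ts W$. By Cauchy--Schwarz, $\|\Delta\|_\Omega\le p^{-1}(|\Omega|/(n^2m))^{1/2}\sqrt\rho R$, whose expectation is at most $Rw\sqrt\theta$. Now use $\frac12\|\Delta\|_1\le\Gamma_{4R}+\|\Delta\|_\Omega+\Lambda(\Delta)$ and $\|\ts W-\ts Z\|_1\le R\sqrt\theta$.
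\end{proof}

\section{An algorithm for active measurement}\label{Active}
\subsection{Algorithmic description}
The passive lower bound places all the roughness in a few rows. An active method can locate the difficult rows and columns in a first round and sample them more densely in a second. We do this separately at each scale.

The following procedure applies to a tensor $\ts A\in\mathbb R^{\kappa_1\times\kappa_2\times m}$. It uses the rank bound $r$ and two parameters $K$ and $T$. A \emph{$\beta$-sample} contains each position independently with probability $\beta$. All samples are independent and can be drawn in advance. After a deletion, every tensor is restricted to the surviving rows and columns.

\medskip
\noindent\rule{\textwidth}{1pt}
\textbf{Procedure PC}$(\ts A,\eta,\beta)$ (Partial completion)\\
\noindent\rule{\textwidth}{0.5pt}
\textbf{Initialize:} $\ts Z_0=0$, $\eta_j=\eta K^{-j}$, $\tau_j=\beta\eta_j^2/(K^{10}r)$ and $b_j=(\beta\tau_j/K)^{1/2}$.\\
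\textbf{For $j=0,\ldots,T$ do}\\
1. Write $\ts V_j=\clip_{b_j}(\ts A-\ts Z_j)$. Using a new $\beta$-sample, estimate the squared Frobenius norm of each row and column of $\ts V_j$ by $\beta^{-1}$ times the sum of the sampled squares.\\
2. Delete every row and column whose estimate exceeds $2\tau_j$.\\
3. If $j<T$, take a new $\beta$-sample $\Omega_j$. Let $\ts U_j$ be a best approximation of tubal rank at most $2^jr$ to $\beta^{-1}P_{\Omega_j}\ts V_j$, and set $\ts Z_{j+1}=\ts Z_j+\ts U_j$.\\
\textbf{Output:} The surviving rows and columns, and $\ts Z_T$.\\
\noindent\rule{\textwidth}{1pt}

\medskip
For the full algorithm, let $K=k^{\varepsilon/16}$ and $T=\lceil48/\varepsilon\rceil$, and let $h_1$ be the smallest scale that is at least $w/k$. For $h_1\le h\le2w$, let $\ts A_h$ be the $\frac nh\times\frac nh\times m$ subtensor of $\ts G$ that determines $\ts G^{(h)}$.

\medskip
\noindent\rule{\textwidth}{1pt}
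\textbf{Algorithm 2} (Completion in two rounds)\\
\noindent\rule{\textwidth}{0.5pt}
\textbf{Input:} Access to the entries of $\ts G$, and the parameters $p$, $r$, $R$, $\varepsilon$.\\
\textbf{Initialize:} Read all of $\ts A_{2w}$ and set $\ts H_{2w}=\ts G^{(2w)}$.\\
\textbf{For all scales $h_1\le h\le w$ in parallel do}\\
1. Set $\kappa=n/h$, $\eta=\kappa\sqrt m\,k^2wR$, $\beta=(h/w)^2/K$ and $d=K^{14}r/\beta$.\\
2. Run PC$(\ts A_h,\eta,\beta)$. If $d\ge\kappa$, or if more than $d$ rows or more than $d$ columns were deleted, set $\ts H_h=0$ and skip steps 3 and 4.\\
3. Put $\beta'=\beta\kappa/d$. Consider the subtensor of $\ts A_h$ formed by the deleted rows, and the one formed by the deleted columns. If $\beta'\ge1$, read them. Otherwise run PC$(\cdot,\eta,\beta')$ on each.\\
4. Estimate $\ts A_h$ from step 2 on the surviving block, from the row subtensor on the deleted rows, and from the column subtensor elsewhere. Use zero where no value was returned. Extend the result constantly over $h$-cells to get $\ts H_h$.\\
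\textbf{Output:} With $\gamma_h=K^{15}\theta w/h$,
$$\ts Z=\ts H_{2w}+\sum_{h_1\le h\le w}\clip_{hR/\gamma_h}(\ts H_h-\ts H_{2h}).$$
\noindent\rule{\textwidth}{1pt}

\medskip
Only the positions read in step 3 depend on the data, so there are two rounds of measurement. The computation consists of entrywise operations, sums, Fourier transforms, and truncated SVDs that are independent across frequencies.

\subsection{Error of the algorithm}
\begin{proposition}\label{Partial}
Let $\kappa_1,\kappa_2\le\kappa$, $\rk(\ts A)\le r$, $\|\ts A\|_F\le\eta$ and $0<\beta\le1$. Let $K$ exceed both $2^T$ and a suitable absolute constant, and put $d=K^{14}r/\beta$. With probability at least $1-C(T+1)\kappa e^{-K/10}$, Procedure PC has the following properties.

(1) It deletes at most $d$ rows and at most $d$ columns.

(2) On the surviving block, apart from at most $d^2$ entries, $\ts A-\ts Z_T$ has Frobenius norm at most $2\eta K^{-T}$.
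\end{proposition}
\begin{proof}
In the analysis we \emph{mark} some rows and columns. The procedure does not know the marks. Call a surviving position \emph{clean} if neither its row nor its column is marked. Put $u=K^6r/\beta$. We prove by induction that, at the start of iteration $j$,

(a) at most $ju$ rows and $ju$ columns are marked;

(b) the restriction of $\ts A-\ts Z_j$ to the clean positions has Frobenius norm at most $\eta_j$;

(c) $\|\ts V_j\|_F\le4K\eta_j$.

\noindent These hold for $j=0$ with no marks. Note that $\rk(\ts A-\ts Z_j)\le2^jr\le Kr$ and $T+1\le K$.

\emph{Marking.} Apply Lemma \ref{Facts}(3) to the restriction in (b). Mark every row and column whose coefficient $\alpha$ or $\alpha'$ exceeds $b_j$. There are at most $\sqrt{Kr}\,\eta_j/b_j=u$ of each, which gives (a) for $j+1$. On the positions that remain clean, $|\ts A-\ts Z_j|\le b_j$, so clipping has no effect there.

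\emph{Deleting.} Each estimate in step 1 is unbiased and is a sum of independent terms in $[0,\tau_j/K]$. By the Chernoff bounds, outside an event of probability $2\kappa e^{-K/3}$, every deleted row or column of $\ts V_j$ has squared norm at least $\tau_j$, and every surviving one has squared norm at most $4\tau_j$. By (c), at most $16K^2\eta_j^2/\tau_j=16K^{12}r/\beta$ rows are deleted, and likewise for columns. Summing over $j$ gives (1).

On the surviving block write $\ts V_j=\ts B+\ts E$, where $\ts B$ is the part on the clean positions. Then $\ts B$ is also the clean part of $\ts A-\ts Z_j$, so $\rk(\ts B)\le2^jr$ and $\|\ts B\|_F\le\eta_j$. The tensor $\ts E$ is supported on the marked rows and columns. Therefore
\begin{equation}\label{garbage}
\|\ts E\|_F^2\le2(j+1)u\cdot4\tau_j\le8K^{-3}\eta_j^2,\qquad\|\ts V_j\|_F\le2\eta_j .
\end{equation}

\emph{Updating.} Let $j<T$, condition on the past, and put $\ts X=\beta^{-1}P_{\Omega_j}\ts V_j-\ts V_j$. Each $\tilde X_f$ is a sum of independent centered matrices, one for each entry of $\ts V_j$. Lemma \ref{Bern} applies with $\sigma^2=4\tau_j/\beta$ and with the norm bound $b_j/\beta\le\sqrt{\tau_j/\beta}$. It gives
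$$\mathbb P\big(\|\tilde X_f\|\ge y\sqrt{\tau_j/\beta}\big)\le2\kappa e^{-y/9}\qquad(y\ge1).$$
Integration yields $\E(\beta\|\tilde X_f\|^2/\tau_j-K^2)_+\le C\kappa e^{-K/10}$. Average over $f$ and apply Markov's inequality. Outside an event of probability $C\kappa e^{-K/10}$,
$$\frac1m\sum_f\|\tilde X_f\|^2\le2K^2\tau_j/\beta=2K^{-8}\eta_j^2/r .$$
By Lemma \ref{Facts}(2) and (\ref{garbage}), $\|\ts U_j-\ts B\|_F\le CK^{-3/2}\eta_j\le\eta_{j+1}$. This gives (b) for $j+1$, and also $\|\ts U_j\|_F\le2\eta_j$. Since $b_{j+1}\le b_j$, we have $|\ts V_{j+1}|\le|\ts V_j|+|\ts U_j|$ entrywise. Hence $\|\ts V_{j+1}\|_F\le4\eta_j=4K\eta_{j+1}$, which is (c).

\emph{The last iteration.} A surviving position with $|\ts A-\ts Z_T|>b_T$ is not clean, and $|\ts E|=b_T$ there. By (\ref{garbage}), there are at most $8K^{-3}\eta_T^2/b_T^2=8K^8r/\beta^2\le d^2$ such positions. At all other surviving positions the error equals $\ts V_T$, whose norm is at most $2\eta_T$. This proves (2).
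\end{proof}

\begin{theorem}\label{ActThm}
Let $\varepsilon\in(0,1]$ and $\ts G\in\mathbb S(r,2,R)$. There is a number $k_0$, depending only on $\varepsilon$, such that for $k\ge k_0$ Algorithm 2 reads at most $k^2m$ entries in expectation and satisfies
$$\E\|\ts Z-\ts G\|_1\le Ck^\varepsilon Rw\theta .$$
\end{theorem}
\begin{proof}
The initialization reads $k^2m/4$ entries. At each scale, each of the at most three runs or direct readings uses at most $(2T+1)\beta\kappa^2m=(2T+1)k^2m/K$ entries in expectation. There are at most $1+\log_2k$ scales, so the budget is met for large $k$.

Fix a scale $h_1\le h\le w$. We have $\kappa\le k^2$ and $d/\kappa=\gamma_h\ge1/k$. We claim that there is a random set $S_h$ of positions such that
\begin{equation}\label{level}
\E\frac{|S_h|}{n^2m}\le9\gamma_h^2,\qquad\|(\ts H_h-\ts G^{(h)}){\bf 1}_{S_h^c}\|_1\le6Rw/k .
\end{equation}
If $d\ge\kappa$, let $S_h$ contain all positions. Now suppose $d<\kappa$. Since $\|\ts G\|_2\le nR=kwR$, Lemma \ref{Poinc} and Markov's inequality give $\|\ts A_h\|_F\le\eta$ with probability at least $1-k^{-2}$. In that case Proposition \ref{Partial} applies to every run, because all the subtensors have tubal rank at most $r$. For large $k$, the probability that some run fails is at most $k^{-2}$. If the norm bound or a run fails, let $S_h$ contain all positions.

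Otherwise, the first run leaves at most $d^2$ exceptional entries in its surviving block. In a run of the second round, $d$ is replaced by
$$d'=K^{14}r/\beta'=d^2/\kappa\le d .$$
Such a run therefore leaves at most $2d'\kappa m+d'^2\le3d^2m$ entries that are deleted or exceptional. Let $S_h$ be the union of the cells corresponding to all these entries. It covers a fraction at most $7d^2/\kappa^2=7\gamma_h^2$ of the positions. Outside $S_h$, the normalized error is at most $6\eta K^{-T}/(\kappa\sqrt m)\le6Rw/k$, since $K^T\ge k^3$. This proves (\ref{level}). It also holds for $h=2w$, with $S_{2w}$ empty.

Put $\ts F_h=\ts G^{(h)}-\ts G^{(2h)}$ and $z_h=hR/\gamma_h$. Lemma \ref{Poinc} gives $\E\|\ts F_h\|_2^2\le Ch^2R^2$. The map $\clip_z$ is $1$-Lipschitz, is bounded by $z$, and satisfies $|x-\clip_z(x)|\le x^2/z$. Treat $S_h\cup S_{2h}$ and its complement separately. By (\ref{level}),
\begin{align*}
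\E\|\clip_{z_h}(\ts H_h-\ts H_{2h})-\ts F_h\|_1&\le\frac{\E\|\ts F_h\|_2^2}{z_h}+36z_h\gamma_h^2+\frac{12Rw}k\\
&\le ChR\gamma_h=CK^{15}Rw\theta .
\end{align*}
Finally, $\ts G^{(h_1)}=\ts G^{(2w)}+\sum_{h_1\le h\le w}\ts F_h$. Either $h_1=1$ and $\ts G^{(h_1)}=\ts G$, or $h_1\le2w/k$. In both cases $\E\|\ts G^{(h_1)}-\ts G\|_1\le CRw/k$. For large $k$ there are at most $K$ scales, so the total error is at most $CK^{16}Rw\theta=Ck^\varepsilon Rw\theta$.
\end{proof}

For $k<k_0$, the estimate $\ts G^{(w)}$ has error at most $\sqrt2Rw\le\sqrt2k_0Rw\theta$. Since $\mathbb S(r,s,R)\subseteq\mathbb S(r,2,R)$, the proof of Theorem \ref{Main} is complete.

\section{Conclusion}\label{Conclusion}
The benefit of low tubal rank for smooth traffic depends on how the traffic is measured. Under quadratic roughness, the error of plain interpolation is multiplied by a factor of order $1$ for synchronous polling of many OD pairs, by $\sqrt\theta$ for independent sampling, and by nearly $\theta$ with two rounds. The model (\ref{LYQX}) reaches the passive limit at its global minimizers, and Algorithm 1 reaches it by convex optimization.

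Some points remain open. The active rate is determined only up to the factor $k^\varepsilon$, and its lower bound is proved only for $p\le r/(2n)$. Theorem \ref{ActThm} assumes exact low tubal rank, while Theorem \ref{PasThm} does not. Theorem \ref{ModelThm} concerns the model, and does not show that the iteration of \cite{LYQX20} reaches the required objective value. We have treated equal numbers of time slots and days, have not optimized the constants, and have not tested the algorithms on traffic traces.

\end{document}
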